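# Near-Optimal Bayesian Active Learning When Every Test Is Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

Golovin, Krause and Ray proposed a natural goal for active learning with noise: run tests until the decision that *all* the tests would support is certain. Their guarantee degrades with the support of the noise. When each of $N$ tests is independently noisy, it is linear in $N$, and their algorithm can indeed be that far from optimal. We ask whether the approximation ratio needs to depend on the noise at all.

For the maximum a posteriori decision among $n$ hypotheses, it does not. We give a polynomial-time randomized policy that always returns this decision, at an expected cost of $O(\log n)$ times the optimum. The prior, costs, outcome alphabet and likelihoods are arbitrary, provided that the tests are conditionally independent. The ratio matches the hardness of the noiseless problem. More generally, we find the largest of $K$ additive scores, under any mixture of $n$ product distributions, within a factor $O(\log nK)$. For general loss functions, no finite ratio is possible unless P = NP.

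## 1 Introduction

A physician with an unlimited budget would order every test and then adopt the most probable diagnosis. How cheaply can she reach that same diagnosis, knowing that the tests she skipped could not have changed it? Is this harder to plan when the tests are unreliable?

Without noise, this is the Optimal Decision Tree problem. Its approximation ratio for $n$ hypotheses is $\Theta(\log n)$ [3, 13]. Golovin, Krause and Ray [12] formulated the noisy version and reduced it to Equivalence Class Determination, treating every possible vector of outcomes as a separate hypothesis. Their algorithm EC², like that of Cicalese et al. [6], is efficient and competitive when there are few such vectors. Independent noise creates exponentially many. For that case, [12] offers the heuristic EffECXtive, without a guarantee.

Later work on independent noise changed the goal or restricted the instance. Chen et al. [4, 5] aim at a prescribed error probability, and their bounds depend on the noise level. Gan et al. [10] allow tests to be repeated with fresh noise. Jia et al. [16] identify the true hypothesis in instances where this is possible, with bounds that depend on how many outcomes are noisy.

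The literature on stochastic function evaluation does demand certainty, usually with mutually independent tests. Deshpande et al. [7] give a 3-approximation for one linear threshold function. They also rank several linear functions, with a ratio that depends on the coefficients. Ghuge et al. [11] obtain $O(d^2\log d)$ for explainable evaluation of $d$ halfspaces, and Hellerstein et al. [14] obtain constant factors for unweighted elections. None of these results covers the problem of [12] with independent noise.

In this paper we show that independent noise changes the approximation ratio by at most a constant factor. Our algorithm, **M**edian **E**dge **C**utting (MEC), keeps the edges of EC²: pairs of outcome vectors that lead to different decisions. Its analysis rests on a new inequality between the certificates at the two ends of an edge. The inequality shows that, whenever the optimal policy can usually finish on a given budget, one non-adaptive batch of comparable cost makes constant progress. The batch reveals information about the hypothesis, reveals information about the final decision, or halves the number of rivals to that decision. Only $O(\log n)$ progress of each kind is possible.

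## 2 Bayesian Active Learning with Independent Noise

There are $n\ge2$ hypotheses with prior probabilities $p_h>0$, and tests $t\in\{1,\dots,N\}$ with costs $c(t)>0$. Outcomes lie in a finite set $\mathcal X$. Given hypothesis $h$, the outcomes $X_t$ are independent with known laws $P_{t,h}$. Each test can be run once. We write $P$ for the law of the full vector $X$, and $x_A$ for the restriction of $x$ to a set $A$ of tests.

The maximum a posteriori (MAP) decision is
$$W(x)=\arg\max_h\; p_h\prod_tP_{t,h}(x_t),$$
with ties going to the smaller index. A policy is *feasible* if, when it stops, all vectors in the support of $P$ that agree with its observations have the same value of $W$. This is the problem of [12, §4] for the 0–1 loss. Let $c(\pi)$ be the expected cost of a policy $\pi$. Let $\pi^*$ be an optimal feasible policy, which we may take to be deterministic.

EC² joins two vectors $x,x'$ by an edge of weight $P(x)P(x')$ whenever $W(x)\ne W(x')$. It greedily selects the test that eliminates the most expected edge weight per unit cost. Theorem 4 of [12] states the ratio $2\ln(1/p'_{\min})+1$, where $p'_{\min}$ is the least positive probability of a hypothesis together with a noise pattern. If every test is noisy, then $p'_{\min}\le2^{-N}$. This dependence on $N$ is real.

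**Proposition 1.** *There are instances with two hypotheses and $N$ binary unit-cost tests on which $c(\pi^*)\le2$, while EC², EffECXtive and greedy information gain about the hypothesis all cost at least $N-2$.*

The example is in Appendix B. Our main result removes the dependence altogether.

**Theorem 2.** *There is a randomized polynomial-time policy that is always feasible and has expected cost $O(\log n)\,c(\pi^*)$. The implied constant is absolute.*

Running times count arithmetic operations, including square roots and logarithms, at unit cost.

## 3 The Leader Determination Problem and the MEC Algorithm

The likelihoods play two roles: they generate the data, and they define the decision. It helps to separate these roles. The results of this section are proved in Appendix A.

**The Leader Determination problem.** An index $J\in\{1,\dots,n\}$ is drawn with probabilities $p_j$, and the outcomes $X_t\sim P_{t,J}$ are then drawn independently. There are also $K\ge2$ *candidates*. Candidate $g$ has an offset $o_g$. For each test it has a nonempty set $\Omega_{t,g}$ of allowed outcomes, with real scores $s_{t,g}(a)$. Any other outcome *refutes* $g$.

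Let $\sigma$ bound the absolute values of all offsets and scores. We assign refuting outcomes the score $-M$, where $M=(2N+3)\sigma+1$, and set
$$S_g(x)=o_g+\sum_ts_{t,g}(x_t).$$
The *leader* $W(x)$ is the unrefuted candidate of highest score, with ties going to the smaller index. We assume that every vector in the support of $P$ has a leader.

We say that $h$ *beats* $g$ at $x_A$ if, on every completion of $x_A$ that does not refute $g$, candidate $h$ is unrefuted and ranks above $g$. The *rivals* of $h$ are the other candidates that it does not yet beat. A policy is feasible if it stops only when some candidate has no rivals. That candidate must be $W(X)$.

To recover §2, take $K=n$, $o_h=\ln p_h$, $s_{t,h}=\ln P_{t,h}$, and let $\Omega_{t,h}$ be the support of $P_{t,h}$. The vectors that have a leader are then exactly those in the support of $P$, so the two notions of feasibility agree.

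After some tests have been run, what remains is again an instance of Leader Determination. We update the weights $p_j$ by Bayes' rule, discard refuted candidates, and add the observed scores to the offsets. All definitions below refer to the current residual instance.

**Certificates.** A *reward* is a family $R=(R_t)$ of functions $R_t:\mathcal X\to[0,\infty)$. We write $R(A;x)=\sum_{t\in A}R_t(x_t)$. For candidates $h,g$, put $D^{hg}_t=s_{t,h}-s_{t,g}$ and define two rewards:
$$f^g_t(a)=\mathbf 1[a\notin\Omega_{t,g}],\qquad d^{hg}_t(a)=\Big(D^{hg}_t(a)-\min_{a'\in\Omega_{t,g}}D^{hg}_t(a')\Big)_+.$$
The first records a refutation of $g$. The second measures how much better an outcome was for $h$, against $g$, than it might have been.

**Lemma 3.** *Let $h\ne g$, and suppose that $x_A$ does not refute $g$. Let $\mu$ be the minimum of $S_h-S_g$ over the completions that do not refute $g$. Then $h$ beats $g$ at $x_A$ if and only if $\mu\ge0$, with strict inequality required when $h>g$. If $h=W(x)$, then*
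$$\mu=S_h(x)-S_g(x)-\sum_{t\notin A}d^{hg}_t(x_t).$$

The minimum can be taken one test at a time, so the stopping rule is easy to check.

**Edges and medians.** If the leader were known, Lemma 3 would leave a covering problem with one constraint per rival. The difficulty is that the leader is unknown, and the tests chosen by $\pi^*$ are correlated with it. We remove this correlation by comparing each candidate with a median.

Fix a distribution $\hat q$ on candidates. Let $m_t(a,a')$ be the midpoint of the interval of medians of $s_{t,h}(a)-s_{t,h}(a')$, for $h\sim\hat q$. Then $m_t(a',a)=-m_t(a,a')$. Define
$$u^g_t(a)=\max_{a'\in\Omega_{t,g}}\big(m_t(a,a')-s_{t,g}(a)+s_{t,g}(a')\big)_+,$$
$$e^{hg}_t(a)=u^g_t(a)\,\mathbf 1\big[d^{hg}_t(a)\ge u^g_t(a)\big].$$

**Lemma 4 (edge inequality).**

*(a) For all $t,g,a$, we have $e^{hg}_t(a)=u^g_t(a)$ with probability at least $1/2$ over $h\sim\hat q$.*

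*(b) Let $W(x)=h\ne g=W(x')$. Suppose that $h$ beats $g$ at $x_A$ and $g$ beats $h$ at $x'_{A'}$, that $x_A$ does not refute $g$, and that $x'_{A'}$ does not refute $h$. Then, for all sets $B,L$ with $A\cup A'\subseteq B\cup L$,*
$$\sum_{t\in B}\big(D^{hg}_t(x_t)-D^{hg}_t(x'_t)\big)\;>\;e^{hg}(B\cap L;x)-u^g(A\cap L;x)-u^h(A'\cap L;x').\tag{1}$$

To see the use of (1), draw $x,x'$ independently, and let $A,A'$ be the tests that $\pi^*$ runs on them. The term $u^g(A\cap L;x)$ pairs a run on $x$ with a candidate that depends only on $x'$. The last term is decoupled in the same way. A suitable batch $B$ can therefore outweigh both terms, which forces the left side to be positive. But if $X_B$ were independent of the leader, the left side would be symmetric about zero. Hence the batch must be informative.

**Reducing to independent tests.** Fix the constants
$$\alpha=1/50,\qquad\delta=10^{-4},\qquad C=\delta^{-2},\qquad\gamma=(\delta/20)^3.$$
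For a budget $b$, let $\mathcal T_b$ be the set of remaining tests of cost at most $b$. Let $\eta(U,V)=1-\sum_a\sqrt{U(a)V(a)}$ be the squared Hellinger distance. With $J'$ an independent copy of $J$, define
$$F(B)=\mathbb E\Big[1-\prod_{t\in B}\big(1-\eta(P_{t,J},P_{t,J'})\big)\Big].$$
This function is monotone and submodular. Build a set $B_0\subseteq\mathcal T_b$ greedily, by marginal gain in $F$ per unit cost, until $c(B_0)\ge Cb$ or $B_0=\mathcal T_b$. No tests are run during this computation.

Below, $I$ denotes mutual information in nats. The *transcript* of a policy is the list of its tests and their outcomes.

**Lemma 5.** *We have $I(J;X_{B_0})\ge F(B_0)/2$. If $F(B_0)\le\gamma$, one can compute in polynomial time a product distribution $Q$ on the tests of $\mathcal T_b$ with the following property. For every deterministic policy that uses only these tests and spends at most $\lambda Cb$, the laws of its transcript under $P$ and $Q$ are within total variation distance $(12+4\lambda)\gamma^{1/3}$.*

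**Choosing a batch.** Let
$$\mathcal Z=\Big\{z\in[0,1]^{\mathcal T_b}:\sum_tc(t)z_t\le b\Big\}.$$
Given $z\in\mathcal Z$, form a batch $B$ by including each $t\in\mathcal T_b$ independently with probability $\min(1,Cz_t)$. Call $L=\{t\in\mathcal T_b:Cz_t<1\}$ the set of *light* tests. Then $\mathbb E\,c(B)\le Cb$ and $B\cup L=\mathcal T_b$.

Put $\psi(r,\theta)=\min(1,r/\theta)$ for $\theta>0$, and $\psi(r,0)=\mathbf 1[r>0]$. The *scale* $\theta(R,z)$ of a reward $R$ is the least $\theta\ge0$ for which
$$\sum_{t\in L}z_t\,\mathbb E_Q\,\psi(R_t(X_t),\theta)\le\delta.\tag{2}$$
The left side is continuous in $\theta$ and tends to zero. Thus the scale exists, and (2) is an equality when the scale is positive.

**Lemma 6.** *Given a product distribution $Q$ and an explicitly listed distribution $\nu$ on rewards, one can sample $z\in\mathcal Z$ in polynomial time so that the following holds. Let $A$ be the set of tests run by any deterministic policy that spends at most $b$. Then, for independent $R\sim\nu$, $X\sim Q$ and $(z,B)$,*

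*(a) $\Pr[R(A\cap L;X)>\theta(R,z)]\le2\delta$;*

*(b) $\Pr[R(B;X)<R(A;X)]\le6\delta$.*

For a single reward, a guarantee of type (b) is Theorem 3.1 of Ghuge et al. [11], who build on the critical scales of Jiang et al. [17]. Taking the large coordinates and sampling the small ones follows the rounding of knapsack-cover inequalities [2, 19]. Serving most rewards at once is in the spirit of stable lotteries in committee selection [18]. We compute the lottery by online gradient ascent [20].

**The MEC algorithm.** A round with budget $b$ proceeds as follows.

> 1. Compute $B_0$. If $F(B_0)>\gamma$, run the tests in $B_0$ and end the round. Otherwise compute $Q$ by Lemma 5.
> 2. Simulate $\lceil K/\delta^2\rceil$ independent vectors from $P$. Let $\hat q$ be the empirical distribution of their leaders.
> 3. Define a distribution $\nu$ on rewards.
>    - *Concentrated case:* some candidate $h$ has $\hat q(h)\ge\alpha$. Fix one such $h$, draw a uniformly random rival $g$ of $h$, and choose $f^g$ or $d^{hg}$ with equal probability.
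>    - *Diffuse case:* there is no such $h$. Draw $g\sim\hat q$, and choose $f^g$ or $u^g$ with equal probability.
> 4. Sample $z$ by Lemma 6, sample $B$ from $z$, and run the tests in $B$.

A round has expected cost at most $(C+1)b$. We measure its progress by the potential
$$\Phi=\mathbb H(J)+\mathbb H(W)+\mathbb E\ln\big(1+r(W)\big).$$
Here $W=W(X)$, $r(h)$ is the current number of rivals of $h$, and the entropies and expectation are conditional on the observations so far. Always $0\le\Phi\le\ln(nK^2)$.

**Proposition 7.** *No round increases $\Phi$ in expectation. If the stopping rule is not yet met and some deterministic feasible policy spends more than $b$ with probability at most $\delta$, then a round with budget $b$ decreases $\Phi$ by at least $\gamma/2$ in expectation.*

Scale the costs so that the least is 1. In phase $i=0,1,2,\dots$, MEC performs
$$\rho=\lceil 8\ln(nK^2)/\gamma\rceil$$
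rounds with budget $2^i$, checking the stopping rule before each. If it reaches a phase in which $2^i$ is at least the total cost of all tests, it instead runs every remaining test.

**Theorem 8.** *MEC is always feasible for Leader Determination, runs in polynomial time, and has expected cost $O(\log nK)\,c(\pi^*)$.*

Theorem 2 is the case in which the scores are the log-likelihoods.

## 4 Other Scores and Other Losses

**Optimality.** Deterministic likelihoods give the Optimal Decision Tree problem, which is NP-hard to approximate within $o(\log n)$ [3]. Fixing the coins of a randomized policy yields a decision tree with $n$ leaves. Hence the order of the ratio in Theorem 2 is optimal unless NP ⊆ BPP.

**Other scores.** The scores in Theorem 8 need not come from the model that generates the data. With $n=1$, the theorem evaluates a $K$-class linear classifier on independent costly features within $O(\log K)$, whatever its coefficients. It likewise finds the nearest of $K$ prototypes under any distance that is additive over features.

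The factor $\log K$ is also necessary. Given a set cover instance, make each set a binary test whose outcome is always 1, and allow both outcomes for all candidates. Give one candidate the score 0, and each element $v$ the score $\frac12-\sum_{t\ni v}x_t$. Testing can stop exactly when the tested sets form a cover, so the logarithmic hardness of set cover [8, 9] applies.

**Other losses.** The formulation in [12] allows any loss function and asks for the decision of least risk given all outcomes. Theorem 2 cannot be extended that far.

**Proposition 9.** *Unless P = NP, no polynomial-time feasible policy has a finite approximation ratio for general losses. This holds even with two decisions and conditionally independent binary unit-cost tests.*

The proof is in Appendix B.

## 5 Conclusions

Certifying the MAP decision under conditionally independent noise has the same order of approximability as identifying a hypothesis without noise. The exponentially large edge graph of [12] never has to be built, because medians of scores carry the information about it that the algorithm needs.

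The result is asymptotic. The constant produced by our proof is far too large for practice, and we have not tried to optimize it. We leave open whether a simple one-test-at-a-time rule achieves the same order.

## References

[1] S. Allen, L. Hellerstein, D. Kletenik, T. Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673.

[2] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[3] V. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, M. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. PODS 2007.

[4] Y. Chen, S. H. Hassani, A. Karbasi, A. Krause. Sequential information maximization: when is greedy near-optimal? COLT 2015.

[5] Y. Chen, S. H. Hassani, A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334.

[6] F. Cicalese, E. Laber, A. Saettler. Decision trees for function evaluation: simultaneous optimization of worst and expected cost. arXiv:1309.2796.

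[7] A. Deshpande, L. Hellerstein, D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726.

[8] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[9] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.

[10] K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250.

[11] R. Ghuge, A. Gupta, V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687.

[12] D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. arXiv:1010.3091.

[13] A. Gupta, V. Nagarajan, R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. arXiv:1003.0722.

[14] L. Hellerstein, N. Liu, K. Schewior. Quickly determining who won an election. arXiv:2401.10476.

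[15] S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. ACM Transactions on Algorithms, 2016.

[16] S. Jia, F. Navidi, V. Nagarajan, R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[17] H. Jiang, J. Li, D. Liu, S. Singla. Algorithms and adaptivity gaps for stochastic k-TSP. ITCS 2020.

[18] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.

[19] S. Kolliopoulos, N. Young. Approximation algorithms for covering/packing integer programs. JCSS, 2005.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Additional Proofs

We use one consequence of Chebyshev's inequality. If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\ge4$, then
$$\Pr[Y<2]\le4/\mathbb EY.\tag{3}$$

### Proof of Lemma 3

Consider a completion that does not refute $g$. Each of the $N+1$ terms of $S_h-S_g$ is at most $2\sigma$. If the completion refutes $h$, one term is at most $-M+\sigma$, so the sum is negative. Otherwise the sum, together with the tie-breaking rule, determines which candidate ranks higher. This proves the first claim.

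Now let $h=W(x)$. The positive part in $d^{hg}_t(x_t)$ is then redundant. This is clear if $x_t\in\Omega_{t,g}$. Otherwise $D^{hg}_t(x_t)\ge M-\sigma\ge2\sigma$, which is at least every value of $D^{hg}_t$ on $\Omega_{t,g}$. Minimizing separately over each $t\notin A$ gives the formula. ∎

### Proof of Lemma 4

(a) The claim is trivial if $u^g_t(a)=0$. Otherwise let $a'$ attain the maximum that defines it. With probability at least $1/2$ we have $s_{t,h}(a)-s_{t,h}(a')\ge m_t(a,a')$. In that case
$$d^{hg}_t(a)\ge D^{hg}_t(a)-D^{hg}_t(a')\ge u^g_t(a).$$

(b) Abbreviate
$$\Delta_t=D^{hg}_t(x_t)-D^{hg}_t(x'_t),\qquad d_t=d^{hg}_t(x_t),\qquad d'_t=d^{gh}_t(x'_t),$$
$$u_t=u^g_t(x_t),\qquad u'_t=u^h_t(x'_t),\qquad e_t=e^{hg}_t(x_t).$$
Leaders are unrefuted, so $x_t\in\Omega_{t,h}$ and $x'_t\in\Omega_{t,g}$. It follows that
$$\Delta_t\le d_t,\qquad\Delta_t\le d'_t,\qquad\Delta_t\le u_t+u'_t.\tag{4}$$
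For the last inequality, use $x'_t$ in the maximum defining $u_t$, and $x_t$ in the maximum defining $u'_t$. The two medians cancel.

Add the inequalities that Lemma 3 gives for $x_A$ and $x'_{A'}$. One of them is strict, so
$$\sum_t\Delta_t>\sum_{t\notin A}d_t+\sum_{t\notin A'}d'_t.$$
Therefore $\sum_{t\in B}\Delta_t>\sum_t\kappa_t$, where
$$\kappa_t=\mathbf 1[t\notin A]\,d_t+\mathbf 1[t\notin A']\,d'_t-\mathbf 1[t\notin B]\,\Delta_t.$$
We check that $\kappa_t$ is at least the contribution of $t$ to the right side of (1).

- If $t\in B\cap L$, then $\kappa_t\ge e_t-\mathbf 1[t\in A]u_t$, because $e_t\le\min(d_t,u_t)$.
- If $t\in B\setminus L$, then $\kappa_t\ge0$ and the contribution is zero.
- If $t\notin B$ and $t\notin A\cap A'$, then $\kappa_t\ge0$ by (4), and the contribution is at most zero.
- If $t\notin B$ and $t\in A\cap A'$, then $t\in L$, and $\kappa_t=-\Delta_t\ge-u_t-u'_t$ by (4). ∎

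### Proof of Lemma 5

Write $\eta_0(j,j')$ for the squared Hellinger distance between the laws of $X_{B_0}$ under components $j$ and $j'$. Since $1-\eta$ is multiplicative over products, $F(B_0)=\mathbb E\,\eta_0(J,J')$.

The function $\sqrt\eta$ is a metric. Hence $F(B_0)$ is at most four times the expected squared Hellinger distance from component $J$ to the mixture, both restricted to $B_0$. Kullback–Leibler divergence is at least $2\eta$, so $F(B_0)\le2I(J;X_{B_0})$.

*Constructing $Q$.* Suppose that $F(B_0)\le\gamma$. Choose $j_0$ with $\mathbb E\,\eta_0(J,j_0)\le\gamma$, and put
$$G=\{j:\eta_0(j,j_0)\le1/8\}.$$
Then $\Pr[J\notin G]\le8\gamma\le1/2$, and $\eta_0(j,j')\le1/2$ for all $j,j'\in G$.

For $t\in B_0$, set $Q_t=P_{t,j_0}$. Every $j\in G$ then satisfies
$$\sum_{t\in B_0}\eta(P_{t,j},Q_t)\le-\ln\big(1-\eta_0(j,j_0)\big)\le2\eta_0(j,j_0).\tag{5}$$

If there is a test $t\in\mathcal T_b\setminus B_0$, then $c(B_0)\ge Cb$. By submodularity, the final marginal gain of $t$ per unit cost is at most that of each greedy choice. Hence
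$$\mathbb E\big[(1-\eta_0(J,J'))\,\eta(P_{t,J},P_{t,J'})\big]\le\frac{\gamma\,c(t)}{Cb}.$$
Restrict this expectation to $J,J'\in G$ and average over $J'$. We find $k\in G$ such that $Q_t:=P_{t,k}$ satisfies
$$\sum_{j\in G}p_j\,\eta(P_{t,j},Q_t)\le\frac{4\gamma\,c(t)}{Cb}.\tag{6}$$

*Comparing transcripts.* For a transcript with test set $A$, let $\Lambda_j=\sum_{t\in A}\eta(P_{t,j},Q_t)$. By (5) and (6), every transcript satisfies
$$\sum_{j\in G}p_j\Lambda_j\le(2+4\lambda)\gamma.$$

Fix $j$ and $s\in(0,1)$. Truncate the policy just before $\Lambda_j$ would exceed $s$. The truncated transcript laws under component $j$ and under $Q$ have affinity $1-\eta\ge1-s$. This follows by induction on the decision tree: if the root test has squared distance $v\le s$, the affinity is at least $(1-v)(1-(s-v))\ge1-s$. The truncated laws are therefore within total variation distance $\sqrt{2s}$.

For any event $E$ of full transcripts, it follows that
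$$Q(E)\le P(E\mid J=j)+\sqrt{2s}+Q(\Lambda_j>s).$$
Average over $j$ and apply Markov's inequality. The total variation distance between the full transcript laws is at most
$$8\gamma+\sqrt{2s}+(2+4\lambda)\gamma/s.$$
Taking $s=\gamma^{2/3}$ completes the proof. ∎

### Proof of Lemma 6

Define $\phi(z)\in[0,1]^{\mathcal T_b}$ by
$$\phi_t(z)=\mathbf 1[Cz_t<1]\;\mathbb E_{R\sim\nu}\mathbb E_Q\,\psi\big(R_t(X_t),\theta(R,z)\big).$$
By (2), $z\cdot\phi(z)\le\delta$. The scales can be computed in polynomial time because the left side of (2) is piecewise linear in $1/\theta$.

Start at $z^1=0$. Let $z^{i+1}$ be the Euclidean projection of $z^i+(\delta/N)\phi(z^i)$ onto $\mathcal Z$. For every $z^*\in\mathcal Z$,
$$\|z^{i+1}-z^*\|^2\le\|z^i-z^*\|^2-\frac{2\delta}{N}\,\phi(z^i)\cdot(z^*-z^i)+\frac{\delta^2}{N}.$$
Sum this over the first $\lceil N^2/\delta^2\rceil$ iterates, using $\|z^*\|^2\le N$. The average of $\phi(z^i)\cdot(z^*-z^i)$ is at most $\delta$. Let $z$ be a uniformly random one of these iterates. Then
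$$\mathbb E[z^*\cdot\phi(z)]\le2\delta\qquad\text{for every }z^*\in\mathcal Z.$$

(a) The vector $z^*_t=Q(t\in A)$ belongs to $\mathcal Z$. Under a product distribution, the event $t\in A$ is independent of $X_t$. Hence
$$\mathbb E\sum_{t\in A\cap L}\psi\big(R_t(X_t),\theta(R,z)\big)=\mathbb E[z^*\cdot\phi(z)]\le2\delta.$$
If $R(A\cap L;X)>\theta(R,z)$, the sum inside the expectation is at least 1. This also holds when the scale is zero. Markov's inequality gives (a).

(b) Fix $R$ and $z$, and put $\theta=\theta(R,z)$. If $\theta>0$, the sum $\sum_{t\in B\cap L}\psi(R_t(X_t),\theta)$ has mean $C\delta=1/\delta$. By (3), we have $R(B\cap L;X)\ge\theta$ except with probability $4\delta$. If $\theta=0$, this inequality always holds.

Together with (a), this gives $R(B\cap L;X)\ge R(A\cap L;X)$ except with probability $6\delta$. Since $A\setminus L\subseteq B$, part (b) follows. ∎

### Proof of Proposition 7

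A batch $B$ is chosen before its outcomes are seen. It therefore decreases the first two terms of $\Phi$ in expectation by $I(J;X_B)$ and $I(W;X_B)$. No candidate ever gains a rival, so the third term cannot increase in expectation either. This proves the first claim. For the second, it suffices to find enough decrease in one term.

If $F(B_0)>\gamma$, Lemma 5 gives the required decrease. Assume otherwise.

Let $q$ be the law of $W$. By Cauchy–Schwarz, the expected total variation distance between $q$ and $\hat q$ is at most $\delta/2$. With probability at least $1/2$, the distance is at most $\delta$. Fix such a $\hat q$. We show that the conditional expected decrease is at least $\gamma$.

Truncate the given feasible policy before it spends more than $b$, and let it stop on any history where it is undefined. Let $A$ be its set of tests. Say that it *overruns* if it was truncated. This has probability at most $\delta$ under $P$.

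Apply Lemma 5 to the procedure that runs $B$ and then the truncated policy. Its parameter $\lambda=(c(B)+b)/(Cb)$ has mean at most 2, and $20\gamma^{1/3}=\delta$. We obtain the following rule.

> **Transfer.** Consider an event determined by this transcript and by auxiliary variables that, jointly with $(z,B)$, are independent of $X$. Its probability changes by at most $\delta$ when $P$ is replaced by $Q$.

**The concentrated case.** Let $g$ be a uniformly random rival of the chosen candidate $h$. By Lemma 6(b) and transfer, except with probability $13\delta$ we have both
$$f^g(B;X)\ge f^g(A;X)\qquad\text{and}\qquad d^{hg}(B;X)\ge d^{hg}(A;X).$$

Suppose that these hold, that $W=h$, and that there is no overrun. We claim that $h$ beats $g$ at $X_B$. This is immediate if $X_B$ refutes $g$. Otherwise the first inequality shows that $X_A$ does not refute $g$. The second inequality and Lemma 3 then carry the certificate from $A$ to $B$.

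Thus the probability that $W=h$ and $g$ remains a rival is at most $14\delta$. By Markov's inequality, the probability that $W=h$ and more than half of its rivals remain is at most $28\delta$.

Since $q(h)\ge\alpha-\delta$, with probability at least $\alpha-29\delta$ the leader's number of rivals falls from $r\ge1$ to at most $\lfloor r/2\rfloor$. The third term of $\Phi$ decreases in expectation by at least
$$(\alpha-29\delta)\ln(3/2)>\gamma.$$

**The diffuse case.** Write $\theta_g=\theta(u^g,z)$. Given $z$, call an ordered pair $(h,g)$ *good* if $h\ne g$, $\theta_h\le\theta_g$, and either $\theta_g=0$ or
$$\sum_{t\in L}z_t\,\mathbb E_Q\,\psi\big(e^{hg}_t(X_t),\theta_g\big)\ge\delta/4.\tag{7}$$

*Step 1: good pairs are common.* Fix $g$ with $\theta_g>0$. By (2), the left side of (7) is at most $\delta$. By Lemma 4(a) and equality in (2), its mean over $h\sim\hat q$ is at least $\delta/2$. Hence (7) holds with $\hat q$-probability at least $1/3$.

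List the candidates in order of decreasing scale, and take the shortest initial segment of $\hat q$-mass at least $1/6$. For each $g$ in this segment, the candidates of strictly larger scale have mass at most $1/6$. Also $\hat q(g)<\alpha$. The good pairs therefore have $\hat q\otimes\hat q$-mass at least
$$\frac16\Big(\frac13-\frac16-\alpha\Big)\ge\alpha.$$
Their $q\otimes q$-mass is at least $\alpha-2\delta$.

*Step 2: two experiments.* Draw $x,x'\sim P$ independently of each other and of $(z,B)$.

- In the *real* experiment, put $h=W(x)$ and $g=W(x')$.
- In the *null* experiment, draw $h,g\sim q$ independently of each other and of everything else.

For fixed $B$, consider the total variation distance between the joint law of $(W,X_B)$ and the product of its marginals. Let $\tau$ be its mean over $B$. The laws of $(z,B,h,g,x_B,x'_B)$ in the two experiments are within distance $2\tau$.

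Let $E$ be the event, determined by this tuple, that all of the following hold:

1. The pair $(h,g)$ is good.
2. The left side of (1) is at most zero.
3. $e^{hg}(B\cap L;x)\ge2\theta_g$.
4. $x_B$ does not refute $g$, and $x'_B$ does not refute $h$.

*Step 3: the null experiment.* Exchanging $x$ and $x'$ negates the left side of (1). Conditions 1 and 2 therefore hold together with probability at least $\alpha/2-\delta$.

Condition 3 is automatic if $\theta_g=0$. For a good pair with $\theta_g>0$, the sum $\sum_{t\in B\cap L}\psi(e^{hg}_t(x_t),\theta_g)$ has mean at least $1/(4\delta)$ when $x\sim Q$. By (3) and transfer, the probability that condition 1 holds and condition 3 fails is at most $17\delta$.

The true leader is never refuted by $X_B$. Hence each half of condition 4 fails with probability at most $\tau$. Altogether,
$$\Pr_{\rm null}[E]\ge\alpha/2-18\delta-2\tau.\tag{8}$$

*Step 4: the real experiment.* Let $A,A'$ be the test sets of the truncated policy on $x,x'$. Consider three failures for the run on $x$:

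- the policy overruns;
- $x_A$ refutes $g$, but $x_B$ does not;
- $u^g(A\cap L;x)>\theta_g$.

The first has probability at most $\delta$. For the other two, note that $g=W(x')$ is independent of $(x,z,B)$. If $g$ had law $\hat q$ and $x$ had law $Q$, Lemma 6 would bound their probabilities by $12\delta$ and $4\delta$, since each kind of reward carries half of the mass of $\nu$. Replacing $\hat q$ by $q$ and $Q$ by $P$ adds at most $2\delta$ to the probability of their union.

Thus some failure occurs for $x$ with probability at most $19\delta$. The same bound holds for the corresponding failures for $x'$ and $h$.

Suppose that $E$ holds and none of the six failures occurs. Then Lemma 4(b) applies, and the left side of (1) is strictly greater than
$$2\theta_g-\theta_g-\theta_h\ge0.$$
This contradicts condition 2. Hence
$$\Pr_{\rm real}[E]\le38\delta.\tag{9}$$

*Step 5: information.* The probabilities in (8) and (9) differ by at most $2\tau$. Therefore $4\tau\ge\alpha/2-56\delta$, which gives $\tau\ge10^{-3}$. By the inequalities of Pinsker and Jensen,
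$$\mathbb E_B\,I(W;X_B)\ge2\tau^2>\gamma.$$
This is the required decrease in the second term of $\Phi$. ∎

### Proof of Theorem 8

MEC stops only when the stopping rule holds, so it is feasible. The number of phases is logarithmic in the total scaled cost, and each round takes polynomial time.

To bound the cost we use a doubling argument of the kind in [15]. If the stopping rule holds initially, MEC pays nothing. Otherwise let $Y\ge1$ be the realized cost of $\pi^*$ on $X$. Let $a_i$ be the probability that MEC begins phase $i$ without having met the stopping rule.

Call a history in phase $i$ *favorable* if
$$\Pr[Y>2^i\mid\text{history}]\le\delta.$$
We can simulate $\pi^*$ on the residual instance, reading known outcomes for free. This is a feasible policy of cost at most $Y$. Proposition 7 therefore gives a decrease of $\gamma/2$ at every favorable history.

The total expected decrease of $\Phi$ during phase $i$ is at most $a_i\ln(nK^2)$. Hence one of the $\rho$ rounds is started at a favorable history with probability at most
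$$\frac{2a_i\ln(nK^2)}{\gamma\rho}\le\frac{a_i}4.$$
By Markov's inequality, that round is started at an unfavorable history with probability at most $\Pr[Y>2^i]/\delta$. MEC must start this round to reach the next phase, so
$$a_{i+1}\le\frac{a_i}4+\frac{\Pr[Y>2^i]}\delta.$$
This also holds for the final phase, where $a_{i+1}=0$.

Let $V=\sum_i2^ia_i$, a finite sum. Since $\sum_i2^i\Pr[Y>2^i]\le2\,\mathbb EY$, the recurrence gives
$$V\le1+\frac V2+\frac{4\,\mathbb EY}\delta.$$
Thus $V\le10\,c(\pi^*)/\delta$. The expected cost of MEC is at most $(C+1)\rho V=O(\log nK)\,c(\pi^*)$. ∎

## B Bad Examples for Greedy Criteria and for General Losses

### Proof of Proposition 1

Chen et al. [5] observed that a Bayesian variant of EC² can prefer pure noise to an informative test. We use the same effect.

Give $h_1,h_2$ the prior probabilities $3/4,1/4$, and use two kinds of tests.

- Tests 1 and 2 always return 0 under $h_1$. Under $h_2$, each returns 1 with probability $\varepsilon\le1/10$.
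- The other $N-2$ tests are *weak*. Each returns 1 with probability $1/2$ under $h_1$ and $1/2+\xi$ under $h_2$.

Choose $0<\xi\le1/20$ with $(1+2\xi)^N<3$. Then the MAP decision is $h_2$ exactly when test 1 or test 2 returns 1. Thus $c(\pi^*)\le2$, and weak tests alone never allow a policy to stop.

Consider any history that consists only of weak tests. The remaining edge weight is the product of the remaining masses of the two decision classes. Either outcome of another weak test retains at most a fraction $1/2+\xi$ of each class. Such a test therefore cuts more than $2/3$ of the weight.

Test 1 returns 0 with probability at least $1-\varepsilon$. This outcome retains all of the first class and a fraction $(1-\varepsilon)/(2-\varepsilon)$ of the second. The expected fraction of weight cut is thus at most
$$1-\frac{(1-\varepsilon)^2}{2-\varepsilon}<\frac23.$$
The same holds for test 2. Hence EC² runs all the weak tests first.

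Information gain and EffECXtive maximize the expected decrease of a strictly concave function of the posterior over hypotheses. At $\varepsilon=0$, every remaining weak test has positive gain, while tests 1 and 2 have none. There are finitely many histories, so by continuity both rules run all the weak tests first when $\varepsilon>0$ is small enough. ∎

### Proof of Proposition 9

We adapt the inapproximability argument for DNF evaluation [1]. Take a DNF formula with terms $T_1,\dots,T_m$, where $m\ge1$ and each term is nonempty and satisfiable. Make each variable a unit-cost test.

Under $h_0$, the outcome vector is uniform on the cube. Under $h_i$, it is uniform on the assignments satisfying $T_i$. These are all product distributions. Give them a uniform prior. The two decisions are "$h_0$" and "not $h_0$", with loss 1 for a false statement.

If $x$ satisfies some $T_i$, then $P(x\mid h_i)\ge2P(x\mid h_0)$, so the best decision is "not $h_0$". If $x$ satisfies no term, only $h_0$ is possible. The optimal cost is therefore zero exactly when the formula is a tautology.

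A feasible policy with a finite ratio must run no test on a tautology, and at least one test on every other such formula. Its first step decides DNF tautology, which is coNP-complete. ∎
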